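\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abar}{\overline{\alpha}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vote}{vote}
\DeclareMathOperator{\Mod}{Mod}

\title{The price of latent dimension in community detection\\ for sparse latent space models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the latent dimension $d$ can be before the rate of Gao, Ma and Yuan for community detection in sparse latent eigenmodels is lost, and what replaces it. We prove a minimax lower bound with the sharp exponent in every dimension, and we attain it by normalized edge counting. Uninformative coordinates begin to shrink the community signal exactly when the variance they add to the log-odds exceeds $2\log(1/p)$, where $p$ is the edge density. For the ordinary inner product at the scale of exact recovery, the fixed-dimensional exponent survives if and only if $d=o(\log^3n)$, and consistency is possible if and only if $d=o(\log^4n)$.
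\end{abstract}

\section{Introduction}

Latent space models explain a network through unobserved positions of its nodes. In the latent eigenmodel \cite{hoff}, node $i$ has a degree parameter $\alpha_i$ and a position $z_i\in\mathbb{R}^d$. Given these, the edges $A_{ij}=A_{ji}$, $i<j$, are independent, $A_{ii}=0$, and $A_{ij}=1$ with probability
\begin{equation}\label{eq:model}
P_{ij}=S(\alpha_i+\alpha_j+z_i^\top Hz_j),\qquad S(x)=1/(1+e^{-x}).
\end{equation}
Here $H$ is symmetric and may be indefinite. Two communities arise when $z_i\sim N_d(\sigma_i\mu,\tau^2I_d)$ independently, with unknown labels $\sigma_i\in\{\pm1\}$.

Gao, Ma and Yuan \cite{gmy} showed that spectral clustering followed by normalized edge counting has exponentially small error in this model. They gave a matching lower bound when $\mu$ is an eigenvector of $H$. Their theory keeps $H$ and $\mu$, and hence $d$, fixed. Yet the coordinates orthogonal to $\mu$ do not enter their exponent to leading order, and they do not affect the Bayes error of the Gaussian mixture. One might therefore hope that the rate is free of dimension. We show exactly how far this is true.

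\subsection{Main contributions}

The main result is a lower bound for arbitrary sequences of dimensions and quadratic forms satisfying the eigenvector condition. Let $p$ be the edge density, and let $v\approx\tau^4\|H\|_{\rm F}^2$ be the variance that the coordinates orthogonal to $\mu$ add to the log-odds. These coordinates act in two ways. First, they multiply the community signal by
\[
\beta=\min\Big\{1,\sqrt{2\log(1/p)/v}\Big\}.
\]
Second, nodes with unusually short latent vectors have few neighbors. This adds a third term to the network and latent space terms of \cite{gmy}. A polynomial-time algorithm attains the resulting exponent. We thus obtain necessary and sufficient conditions for the fixed-dimensional exponent to survive, and for consistency.

The usual way to handle nuisance variables in a lower bound is to reveal them, so that edges become independent. Here that gives the wrong answer. We show that observing the nuisance inner products strictly increases the optimal exponent once $\beta$ stays below one, and by a factor of order $1/\beta$. This is also a sharp answer, in one setting, to the question in \cite{gmy} about the effect of covariates. Our proof instead keeps the position of one node hidden, and shows that a small translation of it can imitate a change of label on all edges of that node at once.

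\subsection{Relation to prior work}

Sharp exponents for blockmodels, and the reduction to testing one node, go back to \cite{zz,gmzz}. The closest work in growing dimension concerns the Gaussian mixture block model, where $H=I_d$ and the link is a hard threshold. Li and Schramm \cite{ls} proved consistency of spectral clustering under conditions with polylogarithmic slack. They left lower bounds open, and anticipated a blockmodel-like threshold when $d$ greatly exceeds the degree. Fernandez and Zhu \cite{fz} gave sufficient conditions for exact recovery with unspecified constants, and an impossibility result at very large separation based on isolated nodes. The hard-threshold analogue of the factor $\beta$ appears in both papers. Neither determines an error exponent, and a hard threshold has no phase with $\beta=1$. Liu and R\'acz \cite{lr} studied smooth links in high dimension, for detecting geometry. The change at $v=2\log(1/p)$ has the same origin as freezing in the random energy model \cite{derrida}.

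Several of our tools have precedents. The treatment of non-neighbors is related to the concentration of intersections of caps in \cite{lmsy}. The translation is a minimum-norm interpolant, as in \cite{bllt}. Lemma \ref{lem:sampling} is in the spirit of the sampling theorem of \cite{kr}, and the initializer comes from \cite{gv,clx}.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|X\|_k=(\E|X|^k)^{1/k}$, and $\|M\|_\square=\max a^\top Mb$ over sign vectors $a,b$. The variable $G$ is standard normal, with tail function $\bar\Phi$. We write $a_n\lesssim b_n$ if $a_n\le Cb_n$ for all large $n$, and $a_n\asymp b_n$ if this holds both ways. Constants may depend on the fixed quantities in the assumptions. Constants and $o(1)$ terms are uniform in the labels.

\section{Method}\label{sec:method}

The following procedure serves to show that the lower bound is sharp. For labels $b\in\{\pm1\}^U$ with average $\bar b$ and a node $i\notin U$, put
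\[
\vote(i;U,b)=\sign\sum_{j\in U}(b_j-\bar b)A_{ij},
\]
with ties broken by fair coins. This is the normalized edge counting rule of \cite{gmzz,gmy}. For a nonnegative symmetric matrix $M$ with row sums $a$, let $\Mod(M)=M-aa^\top/\sum_ia_i$, with $\Mod(0)=0$.

\paragraph{Algorithm 1} The input is $A$ and a number $\epsilon\in(0,1/4)$.
\begin{enumerate}
\item Draw disjoint sets $U_1,U_2$ of $\lfloor\epsilon n\rfloor$ nodes uniformly at random.
\item Run the following for $U=U_1$ and for $U=U_2$.
\begin{enumerate}
\item Maximize $\langle\Mod(A_{UU}),X\rangle$ over $X\succeq0$ with unit diagonal. Let $b$ be the signs of a leading eigenvector of the maximizer.
\item For $j\notin U$, set $\tilde\sigma_j=\vote(j;U,b)$.
\item For $i\notin U$, set $\hat\sigma_i=\vote(i;U^c\setminus\{i\},\tilde\sigma)$.
\end{enumerate}
\item Flip all signs of the second run if the two versions of $\tilde\sigma$ disagree on most of $(U_1\cup U_2)^c$. Output $\hat\sigma$ from the first run outside $U_1$ and from the second run on $U_1$.
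\end{enumerate}
The algorithm runs in polynomial time and uses no model parameter. Step 2(b) makes the labels $\tilde\sigma_j$ conditionally independent.

\section{Theoretical results}

\subsection{A decision-theoretic framework}

Fix a sequence $\delta_n\to0$ with $\delta_n\sqrt n\to\infty$. Let $\mathcal{P}_n$ be the class of models \eqref{eq:model} with $|\sum_i\sigma_i|\le\delta_nn$, all other parameters being given. The loss and the minimax risk are
\[
\ell(\sigma,\hat\sigma)=\min_\pm\frac1n\sum_i\one(\hat\sigma_i\ne\pm\sigma_i),\qquad
\mathcal{R}_n=\inf_{\hat\sigma}\sup_{\mathcal{P}_n}\E\,\ell(\sigma,\hat\sigma).
\]

\subsection{Assumptions on model parameters}

The four assumptions below are in force throughout.

\begin{assumption}
$\|H\|\le1$ and $\mu$ is an eigenvector of $H$. The numbers $\rho=\|\mu\|$ and $h=\mu^\top H\mu$ are positive constants. Otherwise $d$ and $H$ depend on $n$ arbitrarily.
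\end{assumption}

\begin{assumption}
$0<\tau^2\lesssim1/\log n$.
\end{assumption}

\begin{assumption}
$\alpha_i=\abar+\omega_i$, where $\abar$ is deterministic and depends on $n$. The $\omega_i$ are independent of the positions and i.i.d.\ from a fixed law with bounded support, whose smallest point is $\omega_*$.
\end{assumption}

Write $z_i=s_i\mu+\tau y_i$, where $s_i\sim N(\sigma_i,\tau^2/\rho^2)$ and $y_i$ has the standard Gaussian law $\gamma$ on $\mu^\perp$. Let $K$ be the restriction of $\tau^2H$ to $\mu^\perp$. Then
\[
P_{ij}=S(2\abar+\omega_i+\omega_j+hs_is_j+y_i^\top Ky_j).
\]
The dimension will enter only through $v=\tr K^2$ and $\kappa=\tr K^4$. Define
\begin{gather*}
f_V(x)=\E\,S(2\abar+x+\sqrt V\,G),\qquad p=f_v(0),\qquad D=np,\qquad L=\log(1/p),\\
\beta=\min\{1,\sqrt{2L/v}\},\qquad\Lambda=D\beta^2,\qquad D_*=D\,\E e^{\beta(\omega_*+\omega_1)}.
\end{gather*}
The average degree is of order $D$.

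\begin{assumption}
$D\to\infty$, and $D\le n^{1/2-\epsilon_0}$ for a constant $\epsilon_0>0$.
\end{assumption}

It follows that $L\asymp\log n$ and
\begin{equation}\label{eq:basic}
\|K\|\le\tau^2,\qquad\beta^2v\le2L,\qquad\beta^4\kappa\le2\beta^2\tau^4L\lesssim\beta^2\tau^2 .
\end{equation}

\subsection{A closely related testing problem}\label{sec:test}

Given $y$, the term $y^\top Ky_j$ is normal with variance $V(y)=\|Ky\|^2$. Averaging over $y_j$ therefore replaces $S$ by $f_{V(y)}$. The first lemma says that this link is nearly exponential with slope $\beta$.

\begin{lemma}\label{lem:link}
Fix $C_0$, and call $V\ge0$ admissible if $\beta^2|V-v|\le C_0$. Uniformly over admissible $V$ and $x$ in any bounded set,
\begin{gather*}
f_V'(x)=(1+o(1))\beta f_V(x),\qquad f_V''(x)=2\partial_Vf_V(x)=(1+o(1))\beta^2f_V(x),\\
\log\{f_V(x)/p\}=(1+o(1))\beta x+(1+o(1))\beta^2(V-v)/2 .
\end{gather*}
Moreover, $|f_V^{(k)}(x)|\lesssim p\beta^ke^{2|x|}$ for admissible $V$, all real $x$, and $k=0,1,2$.
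\end{lemma}

Put $u(y)=\beta^2(v-V(y))/2$. The nuisance position $y$ of a node thus multiplies its degree by about $e^{-u(y)}$. The exponent of interest is
\begin{equation}\label{eq:exponent}
\En=\min_{0\le s\le1,\;u\ge0}\left\{D_*e^{-u}\big(\cosh(\beta hs)-1\big)+\frac{\rho^2(1-s)^2}{2\tau^2}+\frac{u^2}{\beta^4\kappa}\right\},
\end{equation}
where $u=0$ if $\kappa=0$. The three terms are the costs of misleading edges, of an ambiguous signal coordinate, and of a short nuisance vector. Let $(s_*,u_*)$ be a minimizer. Then
\begin{equation}\label{eq:order}
\En\asymp\min(\Lambda,\tau^{-2}),\qquad u_*^2\le\beta^4\kappa\,\En\lesssim\tau^2\En\lesssim1 .
\end{equation}
For the upper bound on $\En$, take $u=0$ and $s\in\{0,1\}$. For the lower bound, \eqref{eq:basic} shows that the objective is $\gtrsim\tau^{-2}$ if $s\le1/2$ or $u\ge1$, and otherwise it is $\gtrsim\Lambda$.

Now consider nodes $0,1,\dots,m$, where $m=n-1$, with independent uniform labels. We observe the edges of node $0$ and the full latent data $\xi_j=(\sigma_j,s_j,\omega_j,y_j)$ of every node $j\ge1$. The test in \cite{gmy} reveals labels only. We reveal positions too, because the rest of the network carries information about them. Let $\mathbb{B}=\{|\sum_{j\ge1}\sigma_j|\le\delta_nn-1\}$.

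\begin{lemma}\label{lem:test}
For every $\epsilon>0$, uniformly over all possibly randomized tests $\check\sigma_0$,
\[
\Prob(\check\sigma_0\ne\sigma_0,\ \mathbb{B})\gtrsim e^{-(1+\epsilon)\En}.
\]
\end{lemma}

\subsection{Rates of convergence}

\paragraph{Upper bounds} We first control the initial labels and then the output.

\begin{proposition}\label{prop:init}
Suppose $\Lambda\to\infty$, and let $q=\lceil C\En\rceil$ for any constant $C\ge2$. In each run of Algorithm 1, with probability $1-O(e^{-q})$, the labels $b$ and $\tilde\sigma$ agree with the same one of $\pm\sigma$ at all but $o(n)$ nodes.
\end{proposition}

\begin{theorem}\label{thm:upper}
If $\Lambda\to\infty$, then the output of Algorithm 1 satisfies $\sup_{\mathcal{P}_n}\E\,\ell(\sigma,\hat\sigma)\lesssim e^{-(1-2\epsilon)\En}$.
\end{theorem}

\paragraph{Lower bounds} The next theorem is the main result.

\begin{theorem}\label{thm:lower}
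For every $\epsilon>0$ we have $\mathcal{R}_n\gtrsim e^{-(1+\epsilon)\En}$. Hence, whenever $\Lambda\to\infty$,
\[
\mathcal{R}_n=\exp\{-(1+o(1))\En\}.
\]
\end{theorem}

Let $\En^0$ be the value of \eqref{eq:exponent} at the same $D$, with $\beta=1$ and $u=0$. This is the fixed-dimensional exponent of \cite{gmy}.

\begin{corollary}\label{cor}
\begin{enumerate}
\item $\mathcal{R}_n\to0$ if and only if $v=o(D\log n)$.
\item If $D\tau^2=O(1)$, then $\En/\En^0\to1$ if and only if $\limsup v/L\le2$ and $D\kappa\to0$. When $\tau^2\log n\to0$, the first of these conditions implies the second.
\item If $D\tau^2\to\infty$, then $\En/\En^0\to1$ if and only if $v=o(D\tau^2\log n)$.
\end{enumerate}
\end{corollary}

\section{Examples}

\paragraph{The inner product model}
Take $H=I_d$, $\rho=1$, $\omega_i=0$, $\tau^2=1/(a\log n)$ and $D=b\log n$. At this scale both terms in the rate of \cite{gmy} are powers of $n$. By Corollary \ref{cor}, that rate keeps its exponent exactly when $d=o(\log^3n)$, and consistency is possible exactly when $d=o(\log^4n)$. If $d\sim c\log^3n$, then $\beta\to\beta_*=\min\{1,a\sqrt{2/c}\}$ and
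\[
\frac{-\log\mathcal{R}_n}{\log n}\to\min_{0\le s\le1,\;u\ge0}\left\{be^{-u}\big(\cosh(\beta_*s)-1\big)+\frac{a(1-s)^2}{2}+\frac{a^4u^2}{c\beta_*^4}\right\}.
\]
The Bayes error of the latent mixture is $n^{-a/2+o(1)}$ for every $d$.

\paragraph{Nuisance terms as covariates}
Suppose that $X_{ij}=2\abar+y_i^\top Ky_j$ is observed as an edge covariate, and let $\mathcal{R}_n^X$ be the resulting minimax risk. These covariates are independent of the labels. Put
\[
\psi(x)=1-\{1+2(\cosh h-1)S'(x)\}^{-1/2},\qquad
\Gamma(t)=\frac{\sin\pi t}{\pi}\int_{-\infty}^\infty\psi(x)e^{-tx}\,dx\quad(0<t<1),
\]
and $\Gamma(1)=\cosh h-1$. Here $1-\psi(x)$ is the Hellinger affinity of the Bernoulli laws with means $S(x\pm h)$. Integrals of this type are familiar from models with observed geometry \cite{abs}.

\begin{theorem}\label{thm:cov}
Suppose $\omega_i=0$, $D\tau^2\to0$ and $\beta\to\beta_*\in(0,1]$. Then
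\[
-D^{-1}\log\mathcal{R}_n\to\cosh(\beta_*h)-1,\qquad-D^{-1}\log\mathcal{R}_n^X\to\Gamma(\beta_*).
\]
The limits are equal if $\beta_*=1$. Otherwise the second is strictly larger, and their ratio is of order $1/\beta_*$ as $\beta_*\to0$.
\end{theorem}

\section{Discussions}

The rate of \cite{gmy} has a definite limit in dimension, while edge counting remains optimal beyond that limit. Our assumptions are narrower than theirs in two respects: the $\omega_i$ have a fixed bounded law, and the degree stays polynomially below $\sqrt n$. We have not shown that their spectral initializer can replace ours. Our bounds concern expected loss. They give exact recovery when $\liminf\En/\log n>1$, but we have not proved a converse for the probability of exact recovery.

\begin{thebibliography}{99}\small
\bibitem{abs} E. Abbe, F. Baccelli and A. Sankararaman. Community detection on Euclidean random graphs. arXiv:1706.09942.
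\bibitem{bllt} P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci.}, 117, 2020.
\bibitem{burk} D. Burkholder. Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque}, 157--158, 1988.
\bibitem{clx} Y. Chen, X. Li and J. Xu. Convexified modularity maximization for degree-corrected stochastic block models. \emph{Ann. Statist.}, 46, 2018.
\bibitem{derrida} B. Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B}, 24, 1981.
\bibitem{fz} M. Fernandez V and Y. Zhu. Spectral concentration and recovery in sparse high-dimensional random geometric graphs. arXiv:2607.14304.
\bibitem{gmzz} C. Gao, Z. Ma, A. Zhang and H. Zhou. Community detection in degree-corrected block models. \emph{Ann. Statist.}, 46, 2018.
\bibitem{gmy} F. Gao, Z. Ma and H. Yuan. Community detection in sparse latent space models. \emph{J. Mach. Learn. Res.}, 23(322), 2022. arXiv:2008.01375.
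\bibitem{gv} O. Gu\'edon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields}, 165, 2016.
\bibitem{hoff} P. Hoff. Modeling homophily and stochastic equivalence in symmetric relational data. \emph{NIPS 20}, 2008.
\bibitem{kr} B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. \emph{STOC}, 2011.
\bibitem{lm} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28, 2000.
\bibitem{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{ls} S. Li and T. Schramm. Spectral clustering in the Gaussian mixture block model. arXiv:2305.00979.
\bibitem{lmsy} S. Liu, S. Mohanty, T. Schramm and E. Yang. Testing thresholds for high-dimensional sparse random geometric graphs. \emph{STOC}, 2022.
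\bibitem{lr} S. Liu and M. R\'acz. A probabilistic view of latent space graphs and phase transitions. arXiv:2110.15886.
\bibitem{nelson} E. Nelson. The free Markoff field. \emph{J. Funct. Anal.}, 12, 1973.
\bibitem{zz} A. Zhang and H. Zhou. Minimax rates of community detection in stochastic block models. \emph{Ann. Statist.}, 44, 2016.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:link}}\label{app:link}

\paragraph{Step 1: The slope at a general point.}
Let $f=f_V(x)$, $g=\log f$ and $X=2\abar+x+\sqrt VG$. Let $\langle\cdot\rangle$ denote expectation under the law of $X$ tilted by $S=S(X)$. Since $S'=S(1-S)$,
\[
g'=\langle1-S\rangle\in(0,1),\qquad-g''=\langle S(1-S)\rangle-\langle(1-S)^2\rangle+\langle1-S\rangle^2\le1-g'.
\]
The function $f_V$ is log-concave, being a convolution of log-concave functions. Also $f_V(x)e^{x^2/2V}$ is a mixture of exponentials, and so is log-convex. Therefore
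\begin{equation}\label{eq:curv}
0\le-g''\le\min(1-g',1/V).
\end{equation}
In particular $0\ge g(x+g'V)\ge g+g'^2V/2$, so that $g'\le\min\{1,\sqrt{2|g|/V}\}$.

Fix a small $\eta>0$, and suppose that $g'\le1-2\eta$ and $|g|$ is large. Then $V>0$, and
\[
2\eta f\le\E S(X)^2\le\eta f+\Prob(S(X)\ge\eta).
\]
The last probability is $\bar\Phi(z)$, where $z=(S^{-1}(\eta)-2\abar-x)/\sqrt V$. Together with Markov's inequality this gives $\eta f\le\bar\Phi(z)\le f/\eta$. Hence
\begin{equation}\label{eq:z}
z=(1+o(1))\sqrt{2|g|}\qquad\text{as }|g|\to\infty .
\end{equation}
We also have $f_V(x+\sqrt V)\ge\eta\bar\Phi(z-1)$. The normal hazard rate at $w$ is at least $w$, so concavity of $g$ gives
\[
g'\sqrt V\ge g(x+\sqrt V)-g(x)\ge\log\frac{\eta^2\bar\Phi(z-1)}{\bar\Phi(z)}\ge z-1+2\log\eta .
\]
In this case $|g''|\le1/V=o(g'^2)$. If instead $g'>1-2\eta$, then $|g''|\le2\eta$. Since $\eta$ is arbitrary, we conclude that, uniformly as $|g|\to\infty$,
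\begin{equation}\label{eq:slope}
g'=(1+o(1))\min\{1,\sqrt{2|g|/V}\},\qquad g''=o(g'^2).
\end{equation}

\paragraph{Step 2: Integration.}
Move from $(v,0)$ to $(V,0)$ and then to $(V,x)$. As long as $|g+L|\le\sqrt L$, the minimum in \eqref{eq:slope} is $(1+o(1))\beta$. This gives the two derivative formulas, where $f''=2\partial_Vf$ is the heat equation. Integrating them gives the formula for $\log(f/p)$. That formula shows $g+L=O(1)$, so by continuity the proviso holds on the whole path.

For the last claim, $f_V(x)\le f_V(0)e^{|x|}\lesssim pe^{|x|}$. If $\beta=1$, use $|f'|,|f''|\le f$. If $\beta<1$, then $\beta^2V\ge2L-C_0\ge1$, so \eqref{eq:curv} gives $|g''|\le\beta^2$ and $g'(x)\le\beta(2+|x|)$ for all $x$. \qed

\section{Proof of Lemma \ref{lem:test}}\label{app:test}

We use two Gaussian inequalities, here and later. The first is \cite[Lemma 1]{lm}. If $Z=\sum a_i(G_i^2-1)$ with $a_i\ge0$ and independent standard normal $G_i$, then each of the events
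\[
Z<-2\|a\|\sqrt t,\qquad Z>2\|a\|\sqrt t+2t\max_ia_i
\]
has probability at most $e^{-t}$. With \eqref{eq:basic}, we obtain for $y\sim\gamma$ and $x>0$
\begin{equation}\label{eq:utail}
\Prob(u(y)>x)\le e^{-x^2/(\beta^4\kappa)},\qquad\Prob(|u(y)|>x)\le2e^{-c\min(x,x^2)/\tau^2},\qquad\E u(y)^2\lesssim\beta^2\tau^2 .
\end{equation}
The second is hypercontractivity \cite{nelson}. If $G,G'$ are standard normal with correlation $r$, then $\E\phi_1(G)\phi_2(G')\le\|\phi_1(G)\|_{1+|r|}\|\phi_2(G)\|_{1+|r|}$. For functions with values in $[0,1]$, this implies
\begin{equation}\label{eq:hyper}
\E\phi_1(G)\phi_2(G')\le\{\E\phi_1(G)\,\E\phi_2(G)\}^{1/(1+|r|)}.
\end{equation}

\paragraph{Step 1: Reduction to an overlap.}
Revealing $s_0$ shows that the error is at least $\Prob(\mathbb{B})\bar\Phi(\rho/\tau)$. If $\Lambda\tau^2\to\infty$, then \eqref{eq:order} forces $s_*\to0$. In that case $\En\sim\rho^2/2\tau^2$ and the lemma follows. Passing to subsequences, we may thus assume
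\[
\En\asymp\Lambda\lesssim\tau^{-2},
\]
and that either $\beta=1$ for all $n$ or $\beta<1$ for all $n$.

Fix $\omega_0$, and put $P_t(y,\xi_j)=S(2\abar+\omega_0+\omega_j+ts_j+y^\top Ky_j)$. Given $hs_0=t$ and $\xi=(\xi_j)_{j\ge1}$, the probability that node $0$ has neighbor set $\N$ is
\begin{equation}\label{eq:R}
R_t=\int\prod_{j\in\N}P_t(y,\xi_j)\prod_{j\notin\N}\{1-P_t(y,\xi_j)\}\,\gamma(dy).
\end{equation}
Changing $\sigma_0$ reflects the law of $s_0$. A minimum of averages is at least the average of the minima, so
\begin{equation}\label{eq:overlap}
\Prob(\check\sigma_0\ne\sigma_0,\mathbb{B})\ge\tfrac12\E[\Omega(\omega_0,hs_0)\mid\sigma_0=1],\qquad
\Omega(\omega_0,t)=\sum_{\N}\E_\xi\big[\one_{\mathbb{B}}\min(R_t,R_{-t})\big].
\end{equation}
Fix $\eta\in(0,1)$, and put
\[
\Y=\{y:|u(y)-u_*|\le\eta\},\qquad I=De^{\beta\omega_0}\,\E[e^{\beta\omega_1}]\,e^{\eta-u_*}\big(\cosh(\beta t)-1\big).
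\]
Steps 3--6 prove that, uniformly in $\omega_0$ and $|t|\le2h$,
\begin{equation}\label{eq:goal}
\Omega(\omega_0,t)\ge c_\eta\,\gamma(\Y)\,e^{-I-\eta\Lambda}-e^{-1/\tau^4}
\end{equation}
for a constant $c_\eta>0$.

\paragraph{Step 2: Why \eqref{eq:goal} suffices.}
We first show that $\gamma(\Y)\gtrsim\exp\{-u_*^2/(\beta^4\kappa)-o(\Lambda)\}$. If $u_*\le\eta/2$, then $\gamma(\Y)\to1$ by \eqref{eq:utail}. Otherwise, let $\tilde\gamma\propto e^{-\lambda V(y)}\gamma$ with $\lambda=u_*/(\beta^2\kappa)\le2\En/\eta$. The eigenvalues $a_i\le\tau^4$ of $K^2$ satisfy $\lambda\max a_i\to0$, and the corresponding coordinates have variances $(1+2\lambda a_i)^{-1}$ under $\tilde\gamma$. Thus $u(y)$ has mean $u_*+o(1)$ and variance $o(1)$, and $\tilde\gamma(\Y)\to1$. Also $\mathrm{KL}(\tilde\gamma\|\gamma)\le\lambda^2\kappa=u_*^2/(\beta^4\kappa)$. The claim follows from $\tilde\gamma(\Y)\log(1/\gamma(\Y))\le\mathrm{KL}(\tilde\gamma\|\gamma)+\log2$.

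Now restrict \eqref{eq:overlap} to the event $\omega_0\le\omega_*+\eta$, $s_0\in[s_*,s_*+\tau]$. It has probability $\gtrsim\exp\{-\rho^2(1-s_*)^2/2\tau^2\}$. On it, $I\le D_*e^{-u_*}(\cosh(\beta hs_*)-1)+C\eta\Lambda$, with $C$ independent of $\eta$. The term $e^{-1/\tau^4}$ is negligible because $\Lambda\lesssim\tau^{-2}$. So the error is $\gtrsim e^{-\En-(C+2)\eta\Lambda}$, and a small $\eta$ proves the lemma.

\paragraph{Step 3: The reference law, and the case $\beta=1$.}
Let $F(V,t)=\E f_V(\omega_0+\omega_1+ts_1)$, so that $\E_\xi P_t(y,\xi_1)=F(V(y),t)$. The variable $s_1$ is symmetric with Gaussian tails, and $|s_1|\to1$ in probability. Hence $F$ is even in $t$. For admissible $V$, Lemma \ref{lem:link} gives $F\asymp p$ and $|\partial_VF|\lesssim p\beta^2$, as well as
\[
\partial_t^2F(V(y),t)=(1+o(1))\,p\beta^2e^{\beta\omega_0-u(y)}\,\E[e^{\beta\omega_1}]\cosh(\beta t).
\]
Integrating twice, we get
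\begin{equation}\label{eq:F}
m\{F(V(y),t)-F(V(y),0)\}\le I+o(\Lambda),\qquad y\in\Y .
\end{equation}
Let $Q$ be the law of $(y,\xi,\N)$ when $y\sim\gamma(\cdot\mid\Y)$ and $t=0$. Under $Q$, the pairs $(\sigma_j,s_j)$ are independent of all other variables.

Suppose $\beta=1$, so that $\Lambda=D$. The logarithm of the ratio of the integrand in \eqref{eq:R} at $\pm t$ to its value at $0$ equals
\[
\sum_j\Big[\pm ts_jA_{0j}-\log\big\{1+P_0(y,\xi_j)(e^{\pm ts_j}-1)\big\}\Big].
\]
Bound it below using $\log(1+x)\le x$. Under $Q$ and given $y$, the resulting sum has i.i.d.\ terms, variance $O(D)$, and mean $-mF(V(y),0)(\E e^{ts_1}-1)\ge-I-o(D)$. So with $Q$-probability tending to one, $\mathbb{B}$ holds and both ratios exceed $e^{-I-\eta\Lambda}$. This proves \eqref{eq:goal}.

From now on $\beta<1$, so that $\beta^2v=2L$. Put $d_*=v/\tau^4$. Since $D=\Lambda v/2L$ and $\Lambda\lesssim\tau^{-2}$,
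\begin{equation}\label{eq:room}
D\log n=o(d_*),\qquad\tau^{-4}=o(d_*).
\end{equation}
Let $\Y'=\{y:|u(y)-u_*|\le2\eta\}$. On this set $V(y)=(1+o(1))v$.

\paragraph{Step 4: Averaging out the non-neighbors.}
Choose $C_1$ so that $Q(|\N|>C_1D)\le0.1$. Fix $\N$ with $|\N|\le C_1D$, and fix $\xi_\N=(\xi_j)_{j\in\N}$. Let $R_t'\le R_t$ be the integral \eqref{eq:R} restricted to $\Y'$. Its mean over the remaining $\xi_j$ is
\[
Z_t=\int_{\Y'}\prod_{j\in\N}P_t(y,\xi_j)\,\{1-F(V(y),t)\}^{m-|\N|}\,\gamma(dy).
\]
Write $\E R_t'^2$ as an integral over pairs $y,y'\in\Y'$. Let $r=y^\top K^2y'/\sqrt{V(y)V(y')}$, the correlation of $y^\top Ky_j$ and $y'^\top Ky_j$. Abbreviate $P=P_t(y,\xi_j)$ and $P'=P_t(y',\xi_j)$.

If $|r|\le\epsilon_0$, apply \eqref{eq:hyper} given $(s_j,\omega_j)$, and then Lemma \ref{lem:link}. This gives $\E PP'\lesssim p^{2/(1+\epsilon_0)}=o(1/n)$, because $p\le n^{-1/2-\epsilon_0}$. Therefore
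\[
\E(1-P)(1-P')\le(1+o(1/n))\,\E(1-P)\,\E(1-P'),
\]
and these pairs contribute at most $(1+o(1))Z_t^2$.

Given $y\in\Y'$, the variable $y^\top K^2y'$ is normal under $\gamma$ with variance at most $2\tau^4v$. So the pairs with $|r|>\epsilon_0$ have measure at most $e^{-3cd_*}$ for some $c>0$, and the integrand is at most one. Thus $\operatorname{Var}R_t'\le o(1)Z_t^2+e^{-3cd_*}$.

By Chebyshev's inequality, with probability $1-o(1)$ we have $R_{\pm t}\ge Z_{\pm t}/2-e^{-cd_*}$ for both signs. The event $\mathbb{B}$ also has probability $1-o(1)$, since $|\N|=o(\sqrt n)$. By \eqref{eq:room} there are $e^{o(d_*)}$ choices of $\N$. Summing over them yields
\begin{equation}\label{eq:annealed}
\Omega(\omega_0,t)\ge\frac14\sum_{|\N|\le C_1D}\E_{\xi_\N}\min(Z_t,Z_{-t})-e^{-1/\tau^4}.
\end{equation}

\paragraph{Step 5: The neighbors are nearly orthogonal.}
Let $W$ be the matrix with rows $(Ky_j)^\top$, $j\in\N$, and let $\Sigma=WW^\top$. Work under $Q$, given $y$ and $\N$ with $|\N|\le C_1D$. The conditioning affects only the component of each $y_j$ along $Ky$. Let $\Pi$ be the projection onto the orthogonal complement of $K^2y$. Then $\Pi Ky_j$ does not depend on that component, so these vectors are i.i.d.\ $N(0,\Pi K^2\Pi)$. Their covariance has norm at most $\tau^4$ and trace $v'\in[v-\tau^4,v]$.

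For a unit vector $a$, the chi-square inequality shows that $|a^\top W\Pi W^\top a-v'|\le v/8$ except with probability $2e^{-cd_*}$. A union bound over a $1/4$-net of size $9^{|\N|}=e^{o(d_*)}$ gives, with probability $1-o(1)$,
\begin{equation}\label{eq:gram}
\lambda_{\min}(\Sigma)\ge\lambda_{\min}(W\Pi W^\top)\ge v'-v/4\ge v/2 .
\end{equation}
Next, $\|Wy\|^2=\sum_jA_{0j}(y^\top Ky_j)^2$. Splitting each square at the level $4LV(y)$ gives
\[
\E_Q\|Wy\|^2\lesssim vL\,\E_Q|\N|+nv\,\E[G^2\one(G^2>4L)]\lesssim DvL .
\]
So with $Q$-probability at least $0.7$, we have $|\N|\le C_1D$, \eqref{eq:gram}, and $\|Wy\|^2\lesssim DvL$. This event does not involve the $s_j$.

\paragraph{Step 6: Translation.}
When $\Sigma$ is invertible, put
\[
\Delta=t\,W^\top\Sigma^{-1}(s_j)_{j\in\N},
\]
with $\Delta=0$ if $\N$ is empty. This vector is a function of $(\N,\xi_\N)$ and not of $y$. It satisfies $\Delta^\top Ky_j=ts_j$ for $j\in\N$, and so
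\begin{equation}\label{eq:mimic}
P_{\pm t}(y\mp\Delta,\xi_j)=P_0(y,\xi_j),\qquad j\in\N .
\end{equation}
On the event of Step 5, average over the independent centered variables $s_j$:
\begin{align*}
\E\|\Delta\|^2&\lesssim\tr\Sigma^{-1}\lesssim D/v\lesssim\Lambda/L,\\
\E(y^\top\Delta)^2&\lesssim\|\Sigma^{-1}Wy\|^2\lesssim DL/v\lesssim\Lambda,\\
\E(y^\top K^2\Delta)^2&\lesssim\|\Sigma^{-1}\|\,\|K^2y\|^2\lesssim\tau^4 .
\end{align*}
Markov's inequality gives a subevent $\mathbb{G}$ of that event, determined by $(y,\N,\xi_\N)$, with $Q(\mathbb{G})\ge1/2$. On it, $y\in\Y$ and
\[
\|\Delta\|^2=o(\Lambda),\qquad|y^\top\Delta|\lesssim\sqrt\Lambda,\qquad|V(y\mp\Delta)-V(y)|\le2|y^\top K^2\Delta|+\tau^4\|\Delta\|^2\lesssim\tau^2 .
\]
In particular $y\mp\Delta\in\Y'$. By \eqref{eq:F} and the bound on $\partial_VF$,
\[
\left\{\frac{1-F(V(y\mp\Delta),t)}{1-F(V(y),0)}\right\}^{m-|\N|}\ge e^{-I-o(\Lambda)}\qquad\text{on }\mathbb{G}.
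\]
Substitute $y\mapsto y\mp\Delta$ in $Z_{\pm t}$. The Gaussian density gains the factor $\exp(\pm y^\top\Delta-\|\Delta\|^2/2)$. Using \eqref{eq:mimic}, for both signs,
\[
Z_{\pm t}\ge e^{-I-o(\Lambda)-C\sqrt\Lambda}\int\one_{\mathbb{G}}\prod_{j\in\N}P_0(y,\xi_j)\,\{1-F(V(y),0)\}^{m-|\N|}\,\gamma(dy).
\]
Averaged over $\xi_\N$ and summed over $\N$, the integral becomes $\gamma(\Y)Q(\mathbb{G})$. Since $C\sqrt\Lambda\le\eta\Lambda/2+C^2/(2\eta)$, inequality \eqref{eq:annealed} now gives \eqref{eq:goal}. \qed

\section{Proof of Proposition \ref{prop:init}}

The labels are now deterministic. By \eqref{eq:order}, $q\to\infty$ and $q\lesssim\min(\Lambda,\tau^{-2})$. Call node $i$ \emph{regular} if $|s_i|\le C_0$ and $\beta^2|V(y_i)-v|\le C_0$. By \eqref{eq:utail} and $\log n\lesssim\tau^{-2}$, we can choose $C_0$ so that each node is irregular with probability at most $e^{-q}/n$.

The first lemma says that the nuisance position of a node barely biases its neighborhood toward any fixed set.

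\begin{lemma}\label{lem:sampling}
For distinct nodes $0$ and $j$ and a bounded function $\phi$, let
\[
T\phi(\xi_0)=\one(0\text{ is regular})\;\E\big[\{P_{0j}-f_{V(y_0)}(\omega_0+\omega_j+hs_0s_j)\}\,\phi(\xi_j)\bigm|\xi_0\big].
\]
Then $\|T\phi\|_k\lesssim p\beta\tau\sqrt k\,\|\phi(\xi_j)\|_2$ for $2\le k\le q$.
\end{lemma}

\begin{proof}
Let $X,X'$ be centered and jointly normal, with admissible variances $V,V'$ and covariance $c$. Put $\Psi(c)=\E\,S(2\abar+a+X)S(2\abar+a'+X')$. We claim that
\begin{equation}\label{eq:cov}
|\Psi(c)-\Psi(0)-cf_V'(a)f_{V'}'(a')|\lesssim p^2e^{2|a|+2|a'|}(\beta^2c)^2e^{2\beta^2|c|}.
\end{equation}
By Gaussian integration by parts, each derivative in $c$ differentiates both factors $S$. Since $|S'|,|S''|\le S$, we have $|\Psi'|,|\Psi''|\le\Psi\le\Psi(0)e^{|c|}$. This proves \eqref{eq:cov} when $\beta=1$.

When $\beta<1$, let $r=c/\sqrt{VV'}$, so that $L|r|\le\beta^2|c|$. The Hermite expansion gives $\Psi(c)=\sum_lr^lb_lb_l'$, whose first two terms are those subtracted in \eqref{eq:cov}. Put $r_*=\max(|r|,1/L)$. By \eqref{eq:hyper},
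\[
\sum_lr_*^lb_l^2\le f_V(a)^{2/(1+r_*)}\lesssim e^{4|a|}p^2e^{2Lr_*},
\]
and likewise for $b'$. For $l\ge2$ we have $|r|^l\le(Lr)^2r_*^l$. The Cauchy--Schwarz inequality now gives \eqref{eq:cov}.

Let $\chi=\chi(\xi_0)$ vanish off the regular set, with $\|\chi\|_{k/(k-1)}\le1$. Let primes denote an independent copy of node $0$. Apply the Cauchy--Schwarz inequality in $\xi_j$ and integrate out $y_j$:
\[
(\E\,\chi T\phi)^2\le\|\phi\|_2^2\;\E\big[\chi\chi'\{\Psi(c)-\Psi(0)\}\big],\qquad c=y_0^\top K^2y_0',\quad a=\omega_0+\omega_j+hs_0s_j .
\]
Fix $(s_j,\omega_j)$. The linear term in \eqref{eq:cov} contributes
\[
\big\|K\,\E[\chi f'_{V(y_0)}(a)y_0]\big\|^2\lesssim\tau^4p^2\beta^2k\,e^{C|s_j|},
\]
by H\"older's inequality in each unit direction. For the remainder, let $Z=\beta^2c\,\one(0\text{ is regular})$. Given $\xi_0$, it is normal with variance at most $\beta^4\tau^4V(y_0)\lesssim\beta^2\tau^2$. As $k\tau^2\lesssim1$, H\"older's inequality bounds the contribution by a constant times
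\[
p^2e^{C|s_j|}\|Z^2e^{2|Z|}\|_k\lesssim p^2\beta^2\tau^2k\,e^{C|s_j|}.
\]
Average over $(s_j,\omega_j)$ and take the supremum over $\chi$.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $\theta_i=e^{\beta\omega_i}$ and $B_{ij}=p\,\theta_i\theta_je^{\beta h\sigma_i\sigma_j}$. Then $\|A-B\|_\square=o(\beta nD)$ with probability $1-O(e^{-q})$.
\end{lemma}

\begin{proof}
Let $M_{ij}=A_{ij}-B_{ij}$ if $i\ne j$ and both nodes are regular, and $M_{ij}=0$ otherwise. It suffices to bound $\|M\|_\square$. Put $\bar M_{ij}=\E[M_{ij}\mid\xi_i,\xi_j]$, and note that $\E M_{ij}^2\lesssim p$. For regular nodes, Lemma \ref{lem:link} gives
\[
|f_{V(y_i)}(\omega_i+\omega_j+hs_is_j)-B_{ij}|\lesssim p\{o(\beta)+\beta|s_is_j-\sigma_i\sigma_j|+|u(y_i)|\}.
\]
With \eqref{eq:utail} and Lemma \ref{lem:sampling} for $k=2$, we deduce
\begin{equation}\label{eq:pop}
\sup_{|\chi|,|\phi|\le1}\E[\chi(\xi_i)\bar M_{ij}\phi(\xi_j)]=o(p\beta).
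\end{equation}

For independent random functions $g_i$ and independent uniform signs $\varepsilon_i$, symmetrization and contraction \cite{lt} give
\begin{equation}\label{eq:sym}
\E\sup_a\sum_i|g_i(a)|\le\sup_a\sum_i\E|g_i(a)|+2\,\E\sup_a\sum_i\varepsilon_ig_i(a).
\end{equation}
Fix a set $J$ of nodes, and let $i$ range over $J^c$ and $j$ over $J$. Given $(\xi_j)_{j\in J}$, the rows of $M_{J^cJ}$ are independent. Write $\E_i$ for expectation over $\xi_i$ and row $i$. Apply \eqref{eq:sym} to $g_i(b)=\sum_jb_jM_{ij}$, with $b$ a sign vector. The last term is $2\sum_j\E|\sum_i\varepsilon_iM_{ij}|=O(n\sqrt D)$. In the first term, replacing $M$ by $\bar M$ costs another $O(n\sqrt D)$, by a variance bound. Hence
\[
\E\|M_{J^cJ}\|_\square\le\sum_i\E\max_b\E_i\Big|\sum_jb_j\bar M_{ij}\Big|+O(n\sqrt D).
\]
The maximum equals $\sup_{|\chi|\le1}\sum_j|\E_i\chi(\xi_i)\bar M_{ij}|$. Apply \eqref{eq:sym} again, now over $j$. By \eqref{eq:pop}, its expectation is at most $o(\beta D)+2\E|\sum_j\varepsilon_j\bar M_{ij}|=o(\beta D)+O(\sqrt D)$.

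The norm $\|M\|_\square$ is at most four times the average of $\|M_{J^cJ}\|_\square$ over all $J$. Also $\sqrt D=o(\beta D)$, because $\Lambda\to\infty$. So $\E\|M\|_\square=o(\beta nD)$.

For concentration, generate the edges from independent uniform variables. Expose one node at a time, along with the uniforms joining it to earlier nodes. Resampling block $i$ changes $\|M\|_\square$ by at most $2\sum_j|M_{ij}|$ plus a variable with the same law. Given a regular $\xi_i$, the degree of $i$ is a sum of independent Bernoulli variables with total mean $O(D)$. So the martingale differences $d_i$ satisfy $\|d_i\|_q\lesssim D+q\lesssim D$. Burkholder's inequality \cite{burk} gives
\[
\Big\|\sum_id_i\Big\|_q\le q\Big(\sum_i\|d_i\|_q^2\Big)^{1/2}\lesssim qD\sqrt n=o(\beta nD),
\]
since $q\lesssim\beta^2D$ and $D=o(\sqrt n)$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:init}]
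We have $|\theta_j-\E\theta_1|\lesssim\beta$. By Hoeffding's inequality, with probability $1-O(e^{-q})$,
\begin{equation}\label{eq:bal}
\sum_{j\in U}\sigma_j=o(n),\qquad\sum_{j\in U}\sigma_j(\theta_j-\E\theta_1)=o(\beta n).
\end{equation}
Work on this event and that of Lemma \ref{lem:cut}. Let $\zeta=\sum_U\theta_j\sigma_j/\sum_U\theta_j=o(1)$. From $B_{ij}=p\theta_i\theta_j\{\cosh(\beta h)+\sigma_i\sigma_j\sinh(\beta h)\}$ we compute
\[
\Mod(B_{UU})_{ij}=\frac{p\sinh(\beta h)}{1+\zeta^2\tanh(\beta h)}\,\theta_i\theta_j(\sigma_i-\zeta)(\sigma_j-\zeta).
\]
On nonnegative vectors, the map $a\mapsto aa^\top/\sum_ia_i$ is $3$-Lipschitz for the entrywise $\ell_1$ norms. Hence $\Mod(A_{UU})$ is within $o(\beta nD)$ of the matrix $(p\sinh(\beta h)\theta_i\theta_j\sigma_i\sigma_j)$ in $\|\cdot\|_\square$.

Grothendieck's inequality gives $|\langle M,X\rangle|\le2\|M\|_\square$ for every matrix $M$ and feasible $X$; see \cite{gv}. Comparing the maximizer $\hat X$ with $\sigma_U\sigma_U^\top$ yields $\sum_{i,j}\theta_i\theta_j(1-\sigma_i\sigma_j\hat X_{ij})=o(n^2)$. Thus $\|\hat X-\sigma_U\sigma_U^\top\|_{\rm F}=o(n)$. By the Davis--Kahan theorem, $b$ has $o(n)$ errors up to a global sign, which we take to be $+$.

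The weights $w_k=b_k-\bar b$ satisfy $\sum_Uw_k=0$ and $\sum_U|w_k-\sigma_k|=o(n)$. By \eqref{eq:bal}, $\sum_Uw_k\theta_k=\sum_Uw_k(\theta_k-\E\theta_1)=o(\beta n)$, while $\sum_Uw_k\theta_k\sigma_k\gtrsim n$. So $\sigma_j\sum_Uw_kB_{jk}\gtrsim\beta D$ for every $j$. On the other hand,
\[
\sum_j\Big|\sum_{k\in U}w_k(A-B)_{jk}\Big|\le2\|A-B\|_\square=o(\beta nD).
\]
Therefore only $o(n)$ of the votes in step 2(b) are wrong.
\end{proof}

\section{Proofs of the theorems and of Corollary \ref{cor}}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

By Proposition \ref{prop:init}, step 3 aligns the runs correctly with probability $1-O(e^{-q})$. Consider one run, with its global sign chosen so that $\langle b,\sigma_U\rangle\ge0$. Let $\F$ be generated by $U$, $b$ and $(\xi_k)_{k\in U}$. By the proposition and Markov's inequality, outside an event of probability $O(e^{-q/2})$ we have both \eqref{eq:bal} and $\sum_{j\notin U}\Prob(\tilde\sigma_j\ne\sigma_j\mid\F)=o(n)$. Condition on such an outcome of $\F$.

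Take a node $0\notin U$, with $\sigma_0=1$ by symmetry, and let $J=U^c\setminus\{0\}$. The pairs $(\xi_j,\tilde\sigma_j)$, $j\in J$, are independent of each other and of $\xi_0$. The function $\phi_j(\xi_j)=\Prob(\tilde\sigma_j\ne\sigma_j\mid\xi_j)$ and the law of $\xi_j$ depend on $j$ only through $\sigma_j$. Hence $\|\phi_j\|_2^2\le\E\phi_j=o(1)$. Apply Lemma \ref{lem:sampling} with $k=q$ to each of the two labels. Except with probability $O(e^{-q})$, node $0$ is regular and $T\phi_j(\xi_0)=o(p\beta)$ for all $j\in J$.

Fix such a $\xi_0$ with $s_0\ge\epsilon$. Put $\lambda=\beta hs_0$ and $\bar p=\E f_{V(y_0)}(\omega_0+\omega_j)$. Lemma \ref{lem:link} gives $|f_{V(y_0)}(\omega_0+\omega_j+hs_0s_j)-\bar p|\lesssim p\beta e^{C|s_j|}$, and then
\begin{equation}\label{eq:rates}
\Prob(A_{0j}=1)=\bar pe^{\sigma_j\lambda}+o(p\beta),\qquad\Prob(A_{0j}=1,\tilde\sigma_j\ne\sigma_j)=\bar p\,\E\phi_j+o(p\beta).
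\end{equation}
Let $n_\pm=\sum_J\Prob(\tilde\sigma_j=\pm1)$. Since $e^{\pm\lambda}-1=O(\beta)$ and $\E\phi_j=o(1)$, summing \eqref{eq:rates} gives
\[
\nu_\pm:=\sum_{j\in J}\Prob(A_{0j}=1,\tilde\sigma_j=\pm1)=n_\pm\bar pe^{\pm\lambda}+o(\beta D).
\]
Put $a_0=(n_+-n_-)/|J|=o(1)$ and $a=a_0+2\sqrt{q/n}=a_0+o(\beta)$. By Hoeffding's inequality, the average of $\tilde\sigma$ over $J$ is at most $a$ except with probability $e^{-q}$. In that case a wrong vote implies $\sum_J(\tilde\sigma_j-a)A_{0j}\le0$. The summands are independent, so Chernoff's bound shows that the logarithm of the probability of this event is at most
\begin{align*}
\sum_\pm\nu_\pm\big(e^{-\lambda(\pm1-a)}-1\big)&=|J|\bar p\,(e^{\lambda a}-\cosh\lambda-a_0\sinh\lambda)+o(\Lambda)\\
&=-|J|\bar p\,(\cosh\lambda-1)+o(\Lambda)\\
&\le-(1-2\epsilon)D_*e^{-u(y_0)}\big(\cosh(\beta hs_0)-1\big).
\end{align*}
The last line uses $|J|\bar p\ge(1-\epsilon-o(1))D_*e^{-u(y_0)}$ and $s_0\ge\epsilon$.

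By \eqref{eq:exponent}, the bound is at most $-(1-2\epsilon)(\En-Y_1-Y_2)$, where
\[
Y_1=\rho^2(1-s_0)_+^2/(2\tau^2),\qquad Y_2=u(y_0)_+^2/(\beta^4\kappa),
\]
and $Y_2=0$ if $\kappa=0$. These variables are independent, and $\Prob(Y_i>x)\le e^{-x}$ by the normal tail bound and \eqref{eq:utail}. Hence $\E e^{(1-2\epsilon)(Y_1+Y_2)}\le(2\epsilon)^{-2}$. Finally, $\Prob(s_0<\epsilon)\le e^{-(1-\epsilon)^2\rho^2/2\tau^2}\le e^{-(1-2\epsilon)\En}$ and $e^{-q/2}\le e^{-\En}$. So each node is misclassified with probability $O(e^{-(1-2\epsilon)\En})$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Give $\sigma$ the uniform prior on $\{\pm1\}^n$. For an estimator $\hat\sigma$, put $\check\sigma_i=\hat\sigma_i\sign\sum_{j\ne i}\hat\sigma_j\sigma_j$. If $\ell(\sigma,\hat\sigma)\le1/3$, all these signs equal the optimal global sign. Hence $n^{-1}\sum_i\one(\check\sigma_i\ne\sigma_i)\le3\ell(\sigma,\hat\sigma)$ in every case. On the event $\mathbb{B}_i=\{|\sum_{j\ne i}\sigma_j|\le\delta_nn-1\}$ the model lies in $\mathcal{P}_n$, so
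\[
\sup_{\mathcal{P}_n}\E\,\ell(\sigma,\hat\sigma)\ge\frac1{3n}\sum_i\Prob(\check\sigma_i\ne\sigma_i,\ \mathbb{B}_i).
\]
Given $(\xi_j)_{j\ne i}$, the edges not incident to $i$ are independent of $\xi_i$ and of the edges at $i$. Thus $\check\sigma_i$ is a randomized test for the problem of Section \ref{sec:test}, and Lemma \ref{lem:test} applies. The second assertion follows from Theorem \ref{thm:upper}. \qed

\subsection{Proof of Corollary \ref{cor}}

Part 1 follows from the two theorems, \eqref{eq:order} and $\Lambda=\min(D,2DL/v)$.

In part 2, $\En^0\asymp D$, and the first-order condition shows that its minimizer $s^0$ is bounded away from zero. Note that $D_*=D\,\E e^{\beta(\omega_*+\omega_1)}$ depends on $\beta$, so the comparison must be made at a common degree of the least connected nodes. We therefore read ``the same $D$'' in the definition of $\En^0$ as the same coefficient $D_*$ in \eqref{eq:exponent}; the two readings agree when $\omega_i=0$ or $\beta\to1$.

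If $\beta$ stays bounded away from $1$ along a subsequence, the point $(s^0,0)$ gives $\En\le\En^0-cD$. If $\beta\to1$ and $D\kappa\gtrsim1$ along a subsequence, the point $(s^0,u)$ lowers the first term by order $Du$ at a cost $O(Du^2)$. A small constant $u$ again gives $\En\le\En^0-cD$. Conversely, if $\beta\to1$ and $D\kappa\to0$, then $u_*^2\le\kappa\En\to0$, and so $\En/\En^0\to1$. The condition $\beta\to1$ is the same as $\limsup v/L\le2$, and under it $D\kappa\le D\tau^4v\lesssim\tau^2L$.

In part 3, $\En^0\sim\rho^2/2\tau^2$. Step 1 of Appendix \ref{app:test} gives the same asymptotics for $\En$ if $\Lambda\tau^2\to\infty$. If $\Lambda\tau^2$ is bounded along a subsequence, then $u=0$ and a small constant $s$ give $\En\le(1-c)\rho^2/2\tau^2$. \qed

\subsection{Proof of Theorem \ref{thm:cov}}

Since $\En\lesssim D=o(\tau^{-2})$, we have $s_*\to1$ and $u_*\to0$. The first limit then follows from Theorem \ref{thm:lower}.

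\paragraph{The average affinity}
If $u(y_0)=o(1)$, then
\begin{equation}\label{eq:aff}
\E[\psi(X_{0j})\mid y_0]=(\Gamma(\beta_*)+o(1))\,p .
\end{equation}
To see this, write $V=V(y_0)$, so that $f_V(0)\sim p$. For $\beta_*=1$, use $\psi=(\cosh h-1)S+O(S^2)$ and $\E S(X_{0j})^2=f_V(0)-f_V'(0)=o(p)$. For $\beta_*<1$, we have $V\to\infty$, and \eqref{eq:z} gives $-2\abar/V\to\beta_*$. The density of $X_{0j}$ is proportional to $\exp(2\abar x/V-x^2/2V)$. By dominated convergence,
\[
\frac{\E\psi(X_{0j})}{\E S(X_{0j})}\to\frac{\int\psi(x)e^{-\beta_*x}dx}{\int S(x)e^{-\beta_*x}dx},
\]
and the last denominator equals $\pi/\sin(\pi\beta_*)$.

\paragraph{Lower bound}
Use the reductions of Appendix \ref{app:lower} and \eqref{eq:overlap}, now revealing $y_0$ as well. Restrict to $|u(y_0)|+|s_0-1|\le\sqrt\tau$, an event of probability tending to one. At $t=\pm hs_0$, the pairs $(\xi_j,A_{0j})$ are i.i.d.\ with laws $\Pi_\pm$. Replacing $h$ by $ts_j$ changes $\psi(x)$ by at most $|\cosh(ts_j)-\cosh h|S(x)$. So by \eqref{eq:aff}, the affinity of $\Pi_+$ and $\Pi_-$ is $\varrho=1-(\Gamma(\beta_*)+o(1))p$.

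Let $Q=\sqrt{\Pi_+\Pi_-}/\varrho$, and let $l_j$ be the log-likelihood ratio of the $j$th pair. The overlap equals $\varrho^m\,\E_Q[\one_{\mathbb{B}}e^{-|\sum_jl_j|/2}]$. The law $Q$ is invariant under negating $(\sigma_j,s_j)$, which negates $l_j$. Moreover $|l_j|\lesssim e^{C|s_j|}(A_{0j}+S(X_{0j}))$, so $\E_Ql_j^2\lesssim p$. Thus with probability at least $1/2$, the event $\mathbb{B}$ holds and $|\sum_jl_j|\lesssim\sqrt D$. This gives $\mathcal{R}_n^X\ge e^{-(\Gamma(\beta_*)+o(1))D}$.

\paragraph{Upper bound}
Replace the vote in step 2(c) by $\sign\sum_J\tilde\sigma_jl_{0j}$, where $l_{0j}$ is the log-likelihood ratio of $A_{0j}$ between the means $S(X_{0j}+h)$ and $S(X_{0j}-h)$. Follow Appendix \ref{app:upper} with $q\ge2\Gamma(\beta_*)D$, which is allowed because $\En\asymp D$. By \eqref{eq:utail}, we may assume $|u(y_0)|+|s_0-1|\le(D\tau^2)^{1/4}$, at a cost smaller than $e^{-CD}$ for every $C$.

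If $P_{0j}$ were equal to $S(X_{0j}+h\tilde\sigma_j)$, the conditional mean of $e^{-\tilde\sigma_jl_{0j}/2}$ would be $1-\psi(X_{0j})$. Since $|l_{0j}|\le2h$, the actual conditional mean is at most
\[
1-\psi(X_{0j})+C|P_{0j}-S(X_{0j}+h\sigma_j)|+CP_{0j}\one(\tilde\sigma_j\ne\sigma_j).
\]
The third term has mean $o(p)$ because $s_0s_j\to\sigma_j$ with Gaussian tails. So does the fourth, by \eqref{eq:rates}. Chernoff's bound and \eqref{eq:aff} give an error of at most $e^{-(1-\epsilon)(\Gamma(\beta_*)-o(1))D}$, and $\epsilon$ is arbitrary.

\paragraph{Comparison}
Let $0<t<1$ and $S_\pm(x)=S(x\pm h)$. The Hellinger formula gives $\psi>(\sqrt{S_+}-\sqrt{S_-})^2/2$. Against the weight $\pi^{-1}\sin(\pi t)e^{-tx}$, the functions $S_\pm$ integrate to $e^{\pm th}$, so $\sqrt{S_+S_-}$ integrates to at most $1$. Hence $\Gamma(t)>\cosh(th)-1$. As $t\to0$, we have $\Gamma(t)/t\to\int\psi\in(0,\infty)$, whereas $\cosh(th)-1\sim t^2h^2/2$. \qed

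\end{document}
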